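# A Short Proof of the Criterion for Uniform Quasi-Concavity in Probabilistic Constrained Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear inequalities with positive right-hand sides and normally distributed coefficient rows that have positive definite covariance matrices. Prékopa, Yoda and Subasi determined when the probabilities of these inequalities are uniformly quasi-concave on a convex neighborhood of the origin on which each is quasi-concave. This happens exactly when the covariance matrices are proportional and the mean vectors, divided by the right-hand sides, coincide. We give a short, derivative-free proof, which obtains both conditions as the even and odd parts of one scalar identity. In dimension at least two, the argument also allows the neighborhood to be replaced by a convex set with nonempty interior.

## 1 Introduction

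A linear probabilistic constraint with a random technology matrix has the form

$$
\mathbb P(Tx\le b)\ge p, \tag{1.1}
$$

where $x\in\mathbb R^n$ is the decision vector, $T$ has random rows $T_1,\dots,T_r$, and $b\in\mathbb R^r$ and $p\in(0,1)$ are given. A basic question is whether (1.1) defines a convex set.

For one normally distributed row and $p\ge1/2$, convexity was established by Kataoka [3] and by van de Panne and Popp [4]. Henrion [1] extended this result and characterized when the feasible set is compact. For several normal rows, Prékopa [5] treated proportional covariance matrices, and Henrion and Strugarek [2] treated independent rows at sufficiently high probability levels.

With independent rows, the probability in (1.1) is the product of the functions

$$
h_i(x)=\mathbb P(T_ix\le b_i),\qquad i=1,\dots,r. \tag{1.2}
$$

Quasi-concavity can be lost under multiplication, so Prékopa, Yoda and Subasi [6] studied the following stronger property.

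**Definition 1.1.** *Quasi-concave functions $h_1,\dots,h_r$ on a convex set $E$ are* uniformly quasi-concave *if, for every pair $x,y\in E$, either $h_i(x)\le h_i(y)$ for all $i$, or $h_i(x)\ge h_i(y)$ for all $i$.*

A product of nonnegative functions with this property is quasi-concave, because on any segment all the factors attain their minimum at a common endpoint.

The main theorem of [6], numbered 3.2 there and 3.1 below, characterizes the property for nondegenerate normal rows and positive $b_i$, when $E$ is a neighborhood of the origin. The criterion also appears in Yoda's dissertation [8]. The only earlier proof known to us is the one in the report version of [6]. It uses Farkas' lemma and Taylor expansions to show that the gradients of the $h_i$ are parallel. It then computes these gradients, passes to a limit at the origin, and diagonalizes two covariance matrices simultaneously. A further computation handles the means.

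The proof given here needs neither gradients, nor Farkas' lemma, nor diagonalization. We fix one point $y$ near the origin and observe that the level surfaces of the $h_i$ through $y$ must meet each ray from the origin at the same point. Comparing a ray with its opposite then gives the conditions on the means and on the covariances together.

The ingredients are classical. The equation of a level surface is the deterministic equivalent of [3, 4], and working near the origin is already a feature of [6]. The function describing the surface is a Euclidean norm plus a linear form. Such functions are known in geometry as Randers norms [7], and separating the two terms by parity is a standard device. No result of these papers is assumed in our proof.

Section 2 fixes the notation and Section 3 proves the theorem. Section 4, which is not needed for that proof, gives an extension suited to portfolio problems.

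## 2 Preliminary Results

Throughout, $b_i>0$, and $T_i$ is normally distributed with mean $\mu_i^T$ and positive definite covariance matrix $C_i$. Put

$$
m_i=\frac{\mu_i}{b_i},\qquad 
\sigma_i(x)=\frac{\sqrt{x^TC_ix}}{b_i},\qquad 
g_i(x)=\frac{1-m_i^Tx}{\sigma_i(x)}\quad(x\ne0). \tag{2.1}
$$

The function $g_i$ is continuous away from the origin. It tends to $+\infty$ as $x\to0$, since its numerator tends to $1$ and its positive denominator tends to $0$. We set $g_i(0)=+\infty$.

Call $(x,y)$ a *discordant pair* if $g_i(x)>g_i(y)$ and $g_j(x)<g_j(y)$ for some $i,j$. The following lemma restates Definition 1.1 in these terms.

**Lemma 2.1.** *Suppose that the functions (1.2) are quasi-concave on a convex set $E$. They are uniformly quasi-concave on $E$ if and only if $E$ contains no discordant pair.*

*Proof.* Let $\Phi$ be the standard normal distribution function, with $\Phi(+\infty)=1$. Standardizing $T_ix$ gives $h_i(x)=\Phi(g_i(x))$ for $x\neq0$, and both sides equal $1$ at $x=0$. Since $\Phi$ is strictly increasing, the discordant pairs are exactly those for which both alternatives in Definition 1.1 fail. □

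## 3 The Main Result

**Theorem 3.1** (Prékopa, Yoda and Subasi [6])**.** *Let $b_i>0$ and let $C_i$ be positive definite for $i=1,\dots,r$. Let $E\subset\mathbb R^n$ be a convex set, containing the origin in its interior, on which each function (1.2) is quasi-concave. Then $h_1,\dots,h_r$ are uniformly quasi-concave on $E$ if and only if*

$$
C_1,\dots,C_r\ \text{ are constant multiples of one covariance matrix, and }\ 
\frac{\mu_1}{b_1}=\dots=\frac{\mu_r}{b_r}. \tag{3.1}
$$

*Proof.* Sufficiency ($\Leftarrow$). Under (3.1), the $g_i$ are positive constant multiples of one another, so no pair is discordant.

Necessity ($\Rightarrow$). Take a closed ball in $E$ centered at the origin, and let $S$ be its boundary sphere. Each $g_i$ is bounded on $S$ and tends to $+\infty$ at the origin. We can therefore fix $y\in E\setminus\{0\}$ such that, for every $i$, the number $t_i=g_i(y)$ is positive and exceeds all values of $g_i$ on $S$. Define

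$$
q_i(u)=m_i^Tu+t_i\sigma_i(u). \tag{3.2}
$$

For $u\ne0$ and $s>0$ we have $\sigma_i(u/s)=\sigma_i(u)/s$, and hence

$$
g_i(u/s)-g_i(y)=\frac{s-q_i(u)}{\sigma_i(u)}. \tag{3.3}
$$

Let $u\in S$. Taking $s=1$ in (3.3) shows that $q_i(u)>1$ for all $i$. If $q_i(u)<q_j(u)$ for some $i,j$, choose $s$ strictly between these two numbers. Then $s>1$, so $u/s\in E$, and by (3.3) the pair $(u/s,\,y)$ is discordant. This contradicts Lemma 2.1. Thus, for all $i,j$ and all $u\in S$,

$$
m_i^Tu+t_i\sigma_i(u)=m_j^Tu+t_j\sigma_j(u). \tag{3.4}
$$

On each side the first term is odd in $u$ and the second is even. Subtracting and adding the equations (3.4) for $u$ and $-u$ gives

$$
m_i^Tu=m_j^Tu,\qquad t_i\sigma_i(u)=t_j\sigma_j(u)\qquad(u\in S).
$$

The first identity means that $\mu_i/b_i=\mu_j/b_j$. A symmetric matrix is determined by its quadratic form on $S$, so squaring the second gives $(t_i/b_i)^2C_i=(t_j/b_j)^2C_j$. As the $t_i$ are nonzero, (3.1) follows. □

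## 4 Application in Portfolio Optimization

Let $x$ be a vector of asset holdings and $T_ix$ the loss in period $i$, as in [6, Section 4]. Then $b_iq_i(x)$ is the Value at Risk of this loss at the level $h_i(y)$. Equation (3.4) says that these Values at Risk, measured in units of $b_i$, are the same in all periods.

If short sales are forbidden, the holdings lie in the nonnegative orthant, and the origin is not an interior point. The same argument covers this situation with one additional standard fact, the identity theorem: real-analytic functions on a connected open set that agree on a nonempty open subset agree everywhere.

**Theorem 4.1.** *Let $n\ge2$, let $b_i>0$, and let $C_i$ be positive definite for $i=1,\dots,r$. Let $E\subset\mathbb R^n$ be a convex set with nonempty interior on which each function (1.2) is quasi-concave. Then $h_1,\dots,h_r$ are uniformly quasi-concave on $E$ if and only if (3.1) holds.*

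*Proof.* Sufficiency is unchanged. For necessity, choose an interior point $y\ne0$ of $E$ with $m_i^Ty\ne1$ for all $i$. This is possible because finitely many hyperplanes cannot cover a ball. Then $t_i=g_i(y)\neq0$, and the functions (3.2) satisfy (3.3) and $q_i(y)=1$.

By continuity, there are an open neighborhood $U$ of $y$, with $0\notin U$, and an open interval $J\subset(0,\infty)$ containing $1$, such that $u/s\in E$ for all $u\in U$ and $s\in J$. Shrink $U$ so that $q_i(U)\subset J$ for all $i$. If $q_i(u)<s<q_j(u)$ with $u\in U$, then $s\in J$, and $(u/s,\,y)$ is a discordant pair in $E$. Hence the $q_i$ agree on $U$.

The $q_i$ are real-analytic on $\mathbb R^n\setminus\{0\}$, which is connected because $n\ge2$. Therefore (3.4) holds for all $u\ne0$, and the proof ends as before. □

Neither the restriction on $n$ nor that on the interior can be dropped.

- If $n=1$ and $E=[1,2]$, all the $h_i$ are decreasing on $E$. They are therefore uniformly quasi-concave whatever the means are.
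- If $E$ is the budget simplex $\{x\ge0\mid\sum_kx_k=1\}$, take $b_i=1$, $C_i=I$ and $\mu_i=a_i(1,\dots,1)^T$ with distinct $a_i<1$. Then $g_i(x)=(1-a_i)/\|x\|$ on $E$. The $h_i$ are uniformly quasi-concave there, although the vectors $\mu_i/b_i$ are distinct.
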